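# A wide-neighborhood interior-point algorithm with cube-root complexity for low-rank semidefinite optimization with a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study semidefinite optimization problems of order $n$ whose feasible dual slack matrices satisfy $S\preceq I$. Suppose that the starting slack and some optimal slack each have at most $r$ eigenvalues below $1/\kappa$. We give an interior-point algorithm that reaches duality gap $\varepsilon$ after solving
$$O\big((\kappa^{2/3}n^{1/3}r^{1/6}+\kappa\sqrt r)\,L\log^3 n\big)$$
Newton systems of Helmberg–Kojima–Monteiro type, where $L$ is a logarithmic accuracy factor. For fixed $r$ and $\kappa$, the usual exponent $1/2$ drops to $1/3$. No nondegeneracy is assumed, and the number of constraints is arbitrary. If the constraint matrices are also incoherent, the dependence on $n$ becomes polylogarithmic. The main iterates lie in the Ai–Zhang neighborhood and use the fact that it does not restrict large eigenvalues of $XS$. In contrast, on the max-cut relaxation of a complete bipartite graph, with $r=1$ and $\kappa=5$, every gap-reducing polygonal path that starts at a specified central point and keeps $\lambda_{\max}(XS)=O(\mu)$ needs $\Omega(\sqrt n)$ segments to reduce the gap by a factor of 200.

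**Key words:** Semidefinite optimization, wide neighborhood, low-rank solution, HKM direction, polynomial complexity

## 1. Introduction

Many semidefinite optimization (SDO) problems have a large order $n$ and an optimal solution of small rank. In applications such as matrix completion and synchronization, the optimal dual slack also tends to have a spectral gap: a few eigenvalues vanish and the others have comparable size [7, 11].

Interior-point methods (IPMs) solve SDO problems in $O(\sqrt n\log\varepsilon^{-1})$ iterations, as shown by Nesterov and Nemirovskii [16]. When the number $m$ of constraints is smaller than $n$, the factor $\sqrt n$ can be replaced by $(mn)^{1/4}$ [4, 16]. Recently, Song and Zhang [18] reduced it to $\sqrt m$ up to logarithms, extending the work of Lee and Sidford [13] on linear optimization. The applications above usually have $m\ge n$, where these results give no improvement.

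Another line of research enlarges the neighborhood of the central path. Ai and Zhang [3] introduced a wide neighborhood that controls only the small complementarity products, and Li and Terlaky [14] extended their method to SDO. In this neighborhood, Pirhaji et al. [17] analyzed a Mehrotra-type algorithm. They obtained $O(\sqrt n\log\varepsilon^{-1})$ iterations with the Nesterov–Todd direction and $O(n\log\varepsilon^{-1})$ with the Helmberg–Kojima–Monteiro (HKM) direction. See [21] for a recent long-step arc-search method. The best of these bounds match the small-neighborhood bound. This leaves the question of whether the freedom to have large products can give a better exponent.

The main goal of this paper is to show that it can, for low-rank problems with a spectral gap. Assume that all feasible dual slacks satisfy $S\preceq I$, and that the starting slack and one optimal slack have at most $r$ eigenvalues below $1/\kappa$. For fixed $\kappa$, and up to logarithmic factors, Theorem 4.11 bounds the number of Newton systems by

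- $n^{1/3}r^{1/6}$ for arbitrary constraint matrices;
- $\sqrt r$ if every $\Delta$ in their span satisfies $\|\Delta\|^2=O(r/n)\,\|\Delta\|_F^2$.

The dependence on $1/\varepsilon$ is logarithmic. For $m\ge n$, the general bound is polynomially smaller than those quoted above whenever $\kappa^4r\le n^{1-c}$ for a fixed $c>0$. To our knowledge, no exponent below $1/2$ was known under these assumptions. Corollary 4.12 requires $S\preceq I$ only at the starting point and at the optimum. Theorem 4.15 shows that straight steps inside a two-sided neighborhood cannot achieve such a bound. It is in the spirit of the lower bound of Todd and Ye [19] for linear optimization.

The algorithm follows a path on which the eigenvalues of $XS$ belonging to small eigenvalues of $S$ are about $n/r$ times larger than the others. This path lies in the wide neighborhood, and the gap can be halved along it in $O(\sqrt r)$ steps. Consecutive points on it are close in a local spectral norm, which lets us recenter with about $(n/r)^{1/3}$ Newton systems.

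Several ingredients come from earlier work. Raising barrier weights to lengthen steps goes back to Mądry [15] and to [13]. Width reduction, which produces the exponent $1/3$, is due to Christiano et al. [9]. We combine it with box-constrained Newton steps [10], iterative refinement [2] and matrix exponential weights [5]. Cube-root bounds are known for quasi-self-concordant losses of vector variables [1, 8], and for IPMs on problems defined by M-matrices [20].

Two steps of the vector arguments fail for matrices. First, Hessians at nearby points need not be comparable, because eigenvectors rotate. Lemma 4.1 shows that they remain comparable in the direction of the step, which is enough. Second, width reduction needs increasing weights, and the matrix exponential is not monotone. We accumulate the positive parts of the weight changes and bound their total in Lemma 4.6.

Section 2 states the problem and the assumptions, and Section 3 describes the algorithm. Sections 4.1 and 4.2 contain the technical lemmas, Section 4.3 the complexity bounds, and Section 4.4 the lower bound. Section 5 concludes.

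Our notation is as follows. We write $\langle A,B\rangle=\mathbf{Tr}(A^TB)$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For symmetric $A$, the matrix $A^+$ is obtained by replacing the negative eigenvalues by zero. Other scalar functions also act on symmetric matrices through their eigenvalues. Constants in $O(\cdot)$ are absolute unless a parameter is declared fixed. Arithmetic and spectral decompositions are exact.

## 2. The SDO problem and preliminaries

Let $C,A_1,\dots,A_m$ be symmetric matrices of order $n\ge2$, with the $A_i$ linearly independent. Consider
$$\min\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\}\tag{1}$$
and its dual
$$d^*:=\max\Big\{b^Ty:\ S(y):=C-\sum_i y_iA_i\succeq0\Big\}.\tag{2}$$
Let $\mathcal F^0$ be the set of feasible triples $(X,y,S)$ with $X,S\succ0$, and put $\mu=\langle X,S\rangle/n$. The negative infinity neighborhood and the Ai–Zhang neighborhood are
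$$\mathcal N_\infty^-(\tau)=\{(X,y,S)\in\mathcal F^0:\ \lambda_{\min}(XS)\ge\tau\mu\},$$
$$\mathcal N(\tau,\beta)=\{(X,y,S)\in\mathcal F^0:\ \|(\tau\mu I-X^{1/2}SX^{1/2})^+\|_F\le\beta\tau\mu\}.$$
Clearly $\mathcal N_\infty^-(1/4)\subseteq\mathcal N(\tau,\beta)$ for $0<\tau\le1/4$ and $\beta\ge0$.

Fix an integer $1\le r\le n$ and a number $\kappa\ge1$. Call a dual feasible $y$ **regular** if $S(y)$ has at most $r$ eigenvalues smaller than $1/\kappa$. Unless stated otherwise, we assume the following.

**(A1)** $S(y)\preceq I$ for every dual feasible $y$.

**(A2)** A regular point $y^0$ with $S^0:=S(y^0)\succ0$ is given.

**(A3)** There exists a regular point $\bar y$ with $b^T\bar y\ge d^*-\varepsilon/400$.

The algorithm does not know $\bar y$. If (2) has a regular optimal solution, then (A3) holds for every $\varepsilon$, and all optimal solutions of (1) have rank at most $r$.

By (A1), the dual feasible set is compact. Let $R\ge\varepsilon$ be an upper bound on $|b^T(y-y')|$ over this set. The nuclear norm of any symmetric solution of the equations in (1) is such a bound. Put
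$$L:=\log\frac{nR}{\varepsilon\,\lambda_{\min}(S^0)}.$$
Finally, let $\chi\in(0,1]$ satisfy
$$\Big\|\sum_i d_iA_i\Big\|^2\le\chi\Big\|\sum_i d_iA_i\Big\|_F^2\qquad\text{for all }d\in\mathbb R^m.\tag{3}$$
The value $\chi=1$ is always valid.

At a point $y$ with $S=S(y)\succ0$, a direction $d\in\mathbb R^m$ has the scaled form
$$D=D(d):=-S^{-1/2}\Big(\sum_i d_iA_i\Big)S^{-1/2},$$
so that $S(y+d)=S^{1/2}(I+D)S^{1/2}$. For $M\succ0$ and $Y=S^{-1/2}MS^{-1/2}$,
$$\mathbf{Tr}(MD^2)=d^TGd,\qquad G_{ij}=\mathbf{Tr}(A_iYA_jS^{-1}).\tag{4}$$
The positive definite matrix $G$ is the Schur complement matrix of the HKM direction [12] at the pair $(Y,S)$. By a **Newton system** we mean one linear system with such a matrix and one right-hand side. Minimizing (4) on a hyperplane takes one Newton system.

## 3. The wide-neighborhood algorithm

We use the parameters
$$p=\lceil\log_2(2n)\rceil,\quad \eta=\frac{5r}{n},\quad \rho=\frac1{8p},\quad \zeta=\frac1{100pn},\quad \alpha=\frac1{5280p},\quad \delta=\frac1{24\sqrt r},$$
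$$\Lambda=\min\Big\{\frac1\eta,\ 8+\frac{128\kappa^2\chi}{\eta}\Big\}.$$
For $s>0$, define
$$w(s)=\eta+\frac1{1+(8\kappa s)^p},\qquad \psi(s)=-\eta\log s+\frac1p\log\big(1+(8\kappa s)^{-p}\big).$$
Then $\psi'(s)=-w(s)/s$ and $\eta\le w\le\eta+1\le6$. Moreover,
$$0\le-sw'(s)\le p\,w(s),\qquad w(s)\ge\tfrac12\ \text{ if }s\le\tfrac1{8\kappa},\qquad w(s)\le\eta+\tfrac1{2n}\ \text{ if }s\ge\tfrac1{4\kappa}.\tag{5}$$

For $c\in\mathbb R^m$ and strictly feasible $y$, put
$$f_c(y)=-c^Ty+\mathbf{Tr}\,\psi(S(y)),\qquad W=w(S),\qquad Q_y(d)=\mathbf{Tr}(WD^2).$$
The gradient $g=\nabla f_c(y)$ is given by
$$g_i=\langle A_i,WS^{-1}\rangle-c_i,\qquad g^Td=-c^Td-\mathbf{Tr}(WD).\tag{6}$$
The function $f_c$ tends to infinity at the boundary and is strictly convex by Lemma 4.1 below. Denote its minimizer by $y_c$, and define the excess
$$e_c(y):=f_c(y)-f_c(y_c).$$

At $y_{tb}$ with $t>0$, equation (6) shows that $X=t^{-1}WS^{-1}$ is primal feasible. The algorithm therefore follows the path
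$$XS=t^{-1}w(S).$$
Away from this path, a primal matrix is recovered from one Newton system. Let $d^N$ minimize $g^Td+\frac12Q_y(d)$ for $c=tb$, let $D^N=D(d^N)$, and set
$$V=W-\tfrac12(WD^N+D^NW),\qquad X=t^{-1}S^{-1/2}VS^{-1/2}.\tag{7}$$

The first procedure seeks a direction with a prescribed slope $-a$ and a small spectral norm. It uses the matrix function $P(Z)=(e^Z+e^{-Z})/(2n)$.

**Procedure Direction$(y,c,a)$**

- **Step 0:** Set $T=15+\lceil(4a\Lambda/\rho^2)^{1/3}\rceil$, $Z=0$ and $B=P(0)$.
- **Step 1:** With $M=\frac{\rho^2}{4a}W+B$, minimize $\mathbf{Tr}(MD(d)^2)$ subject to $g^Td=-a$. Put $E=D(d)/\rho$.
- **Step 2:** If $\|E\|>T$, *reject* $d$: choose a unit vector $v$ with $\|Ev\|=\|E\|$ and add $T^{-3}vv^T$ to $B$. Otherwise, *accept* $d$: add $\big(P(Z+E/T)-P(Z)\big)^+$ to $B$, and then add $E/T$ to $Z$.
- **Step 3:** If $T$ directions have been accepted, let $\hat d$ be their mean. Return $\hat d$ if $\|D(\hat d)\|\le\frac12$ and $Q_y(\hat d)\le880a$, and return failure if not.
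- **Step 4:** If $441T$ systems have been solved, return failure. Otherwise go to Step 1.

**Procedure Corrector$(y,c)$**

- **Step 0:** Set $u=1/32$.
- **Step 1:** If $u\le\zeta^2$ or $\nabla f_c(y)=0$, return $y$.
- **Step 2:** Call Direction$(y,c,a)$ with $a=\rho u/(64\kappa)$. If it returns $\hat d$, replace $y$ by $y+\alpha\hat d$. If it fails, halve $u$. Go to Step 1.

**The interior-point algorithm**

- **Input parameters:** $\varepsilon$, $r$, $\kappa$, $\chi$, $R$ and $y^0$.
- **Step 0:** Set $y=y^0$, $t=1$, $Y^0=w(S^0)(S^0)^{-1}$ and $c^0_i=\langle A_i,Y^0\rangle$.
- **Step 1:** While $t\,\mathbf{Tr}(Y^0)>1/100$, divide $t$ by $1+\delta$ and replace $y$ by Corrector$(y,tc^0)$.
- **Step 2:** Set $t=1/(100R)$.
- **Step 3:** Replace $y$ by Corrector$(y,tb)$ and compute $X$ by (7). We call $(X,y,S(y))$ a *main iterate*.
- **Step 4:** If $t\ge17r/\varepsilon$, stop. Otherwise multiply $t$ by $1+\delta$ and go to Step 3.

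Step 1 is the usual auxiliary-path initialization [16]. Each Newton system is accompanied by only a constant number of spectral decompositions. Its cost is therefore of the same order as that of a standard dense HKM iteration.

## 4. Complexity analysis

### 4.1. Technical results

**Lemma 4.1** *Let $\varphi(\theta)=f_c(y+\theta d)$ and $h(\theta)=Q_{y+\theta d}(d)$, and let $D_\theta$ be the scaled form of $d$ at $y+\theta d$. Wherever $S(y+\theta d)\succ0$,*
$$h\le\varphi''\le3p\,h,\qquad |h'|\le4p\,\|D_\theta\|\,h.$$

**Proof** We suppress $\theta$. Put $\Delta=-\sum_i d_iA_i$ and $K=S^{-1}\Delta=S^{-1/2}DS^{1/2}$. Then
$$K'=-K^2,\qquad \varphi'=-c^Td-\mathbf{Tr}(WK),\qquad h=\mathbf{Tr}(WK^2).$$
Since $W$ commutes with $S$, differentiation gives
$$\varphi''=h-\mathbf{Tr}(W'K),\qquad h'=-2\,\mathbf{Tr}(WD^3)+\mathbf{Tr}(W'K^2).\tag{8}$$

Work in an orthonormal eigenbasis of $S$, with eigenvalues $s_i$, and write $w_i=w(s_i)$. The derivative formula for matrix functions [6, Chapter V] says that $W'_{ij}=w[s_i,s_j]\Delta_{ij}$. Here $w[s_i,s_j]$ is the divided difference, equal to $w'(s_i)$ when $s_i=s_j$. We have $\Delta_{ij}=\sqrt{s_is_j}D_{ij}$ and $(K^k)_{ji}=\sqrt{s_i/s_j}\,(D^k)_{ij}$. Symmetrizing in $i$ and $j$ yields
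$$\mathbf{Tr}(W'K^k)=-\sum_{i,j}\gamma_{ij}D_{ij}(D^k)_{ij},\qquad \gamma_{ij}:=-\frac{s_i+s_j}{2}\,w[s_i,s_j].$$

By (5), $w$ is nonincreasing and $s^pw(s)$ is nondecreasing. For $s_i<s_j$ this gives
$$0\le w_i-w_j\le w_i\big(1-(s_i/s_j)^p\big)\le p\,w_i\,\frac{s_j-s_i}{s_j}.$$
Hence $0\le\gamma_{ij}\le p(w_i+w_j)$. The same bound holds for $s_i=s_j$ by (5).

For $k=1$ we obtain $0\le-\mathbf{Tr}(W'K)\le2ph$. For $k=2$, the Cauchy–Schwarz inequality gives
$$|\mathbf{Tr}(W'K^2)|\le2p\sum_{i,j}w_i|D_{ij}|\,|(D^2)_{ij}|\le2p\sqrt{\mathbf{Tr}(WD^2)\,\mathbf{Tr}(WD^4)}\le2p\|D\|h.$$
Since $|\mathbf{Tr}(WD^3)|\le\|D\|h$, both claims follow from (8). □

**Corollary 4.2** *If $\|D(d)\|\le\rho$, then $y+d$ is strictly feasible and*
$$\tfrac14Q_y(d)\le f_c(y+d)-f_c(y)-g^Td\le3p\,Q_y(d).$$

**Proof** Strict feasibility follows from $\rho<1$. The eigenvalues of $D_\theta$ are $\lambda/(1+\theta\lambda)$, where $\lambda$ runs over those of $D$. Thus $\|D_\theta\|\le1/(7p)$ on $[0,1]$, and $|h'|\le\frac47h$. As $e^{4/7}<2$, we get $h(0)/2\le h(\theta)\le2h(0)$. Now integrate $(1-\theta)\varphi''(\theta)$ over $[0,1]$. □

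**Lemma 4.3** *For every strictly feasible $y$ and every $d$, we have $\|D\|^2\le\Lambda\,Q_y(d)$.*

**Proof** Write $Q=Q_y(d)$. Since $W\succeq\eta I$, we have $\|D\|_F^2\le Q/\eta$, which gives the first term of $\Lambda$.

For the second, let $\Pi$ project onto the eigenvectors of $S$ with eigenvalues above $1/(8\kappa)$, and let $\Delta=S^{1/2}DS^{1/2}$. By (3) and (A1),
$$\|\Pi D\Pi\|^2\le64\kappa^2\|\Delta\|^2\le64\kappa^2\chi\|D\|_F^2\le64\kappa^2\chi\,Q/\eta.$$
Also $W\succeq\frac12(I-\Pi)$, so
$$\|D-\Pi D\Pi\|_F^2\le2\|(I-\Pi)D\|_F^2\le4Q.$$
The triangle inequality completes the proof. □

The next lemma shows that the total weight along the path is $O(r)$. It is the only place where regularity is used.

**Lemma 4.4** *Let $y$ be strictly feasible. Let $V$ be symmetric, with $0.98W\preceq V\preceq1.02W$ and $\langle A_i,S^{-1/2}VS^{-1/2}\rangle=c_i$ for all $i$. If some regular point $\tilde y$ satisfies $c^T(y-\tilde y)\le0.045r$, then $\mathbf{Tr}(W)\le16r$. At $y=y_c$ one may take $V=W$.*

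**Proof** Put $\tilde S=S(\tilde y)$ and $U=S^{-1/2}\tilde SS^{-1/2}\succeq0$. Since $\mathbf{Tr}(W)\ge\eta n=5r$,
$$\mathbf{Tr}(VU)-\mathbf{Tr}(V)=c^T(y-\tilde y)\le0.009\,\mathbf{Tr}(W).$$
Hence $\mathbf{Tr}(WU)\le\frac{1.029}{0.98}\mathbf{Tr}(W)=1.05\,\mathbf{Tr}(W)$.

By regularity, $\tilde S\succeq\kappa^{-1}(I-\Pi)$ for an orthogonal projector $\Pi$ of rank at most $r$. In an eigenbasis of $S$, let
$$J=\{i:\ \Pi_{ii}\le\tfrac12,\ s_i\le\tfrac1{4\kappa}\}.$$
For $i\in J$ we have $U_{ii}=\tilde S_{ii}/s_i\ge2$. Therefore $\sum_{i\in J}w_i\le0.525\,\mathbf{Tr}(W)$.

At most $2r$ indices have $\Pi_{ii}>\frac12$. By (5), it follows that
$$\sum_{i\notin J}w_i\le\eta n+2r+\tfrac12\le7.5r.$$
Thus $0.475\,\mathbf{Tr}(W)\le7.5r$, which proves the bound. The last statement follows from (6). □

**Lemma 4.5** *If $e_c(y)\le1/32$, then the scaled form at $y$ of $d=y_c-y$ satisfies $\|D\|\le32\kappa$.*

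**Proof** Since $I+D\succ0$, it suffices to bound $\lambda=\lambda_{\max}(D)$. Suppose that $\lambda>32\kappa$, and let $S_\theta=S(y+\theta d)$. For $0\le\theta<1/\lambda$, the largest eigenvalue of $D_\theta$ is
$$\lambda_\theta=\frac{\lambda}{1+\theta\lambda}>\frac\lambda2>16\kappa.$$
Let $v$ be a corresponding unit eigenvector. It is also an eigenvector of the positive definite matrix
$$S_\theta^{-1/2}S(y_c)S_\theta^{-1/2}=I+(1-\theta)D_\theta,$$
with eigenvalue $(1+\lambda)/(1+\theta\lambda)\ge\lambda_\theta$. By (A1), this matrix is at most $S_\theta^{-1}$. Hence $\lambda_\theta vv^T\preceq S_\theta^{-1}$, which gives $v^TS_\theta v\le1/(16\kappa)$.

At least half of the squared norm of $v$ therefore lies in the eigenspaces of $S_\theta$ with eigenvalues at most $1/(8\kappa)$. By (5), $v^Tw(S_\theta)v\ge\frac14$. Lemma 4.1 now gives
$$\varphi''(\theta)\ge h(\theta)\ge\lambda_\theta^2/4>\lambda^2/16.$$
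Since $\varphi'(1)=0$,
$$e_c(y)=\int_0^1\theta\varphi''(\theta)\,d\theta>\frac{\lambda^2}{16}\int_0^{1/\lambda}\theta\,d\theta=\frac1{32},$$
a contradiction. □

**Lemma 4.6** *Let $Z,E$ be symmetric, $T\ge2$ and $\|E\|\le T$. Then*
$$\mathbf{Tr}\Big[\big(P(Z+E/T)-P(Z)\big)^+\Big]\le\frac2T\,\mathbf{Tr}\big(P(Z)(E^2+I)\big).$$

**Proof** The function $\Phi(Y)=\mathbf{Tr}(e^Y)$ is convex, with gradient $e^Y$. Let $\Pi$ be any orthogonal projector, and put $H=(E+\Pi)/T$. Then $\|H\|\le3/2$, so $e^H\preceq I+H+H^2$.

The Golden–Thompson inequality $\mathbf{Tr}(e^{Z+H})\le\mathbf{Tr}(e^Ze^H)$ [6, Chapter IX] gives
$$\Phi(Z+H)\le\Phi(Z)+\mathbf{Tr}(e^ZH)+\mathbf{Tr}(e^ZH^2).$$
Applying convexity at $Z+E/T$ and then at $Z$ gives
$$\Phi(Z+H)\ge\Phi(Z)+\tfrac1T\mathbf{Tr}(e^ZE)+\tfrac1T\mathbf{Tr}(e^{Z+E/T}\Pi).$$
Comparing the two inequalities and using $H^2\preceq2(E^2+I)/T^2$, we obtain
$$\mathbf{Tr}\big(\Pi(e^{Z+E/T}-e^Z)\big)\le\tfrac2T\,\mathbf{Tr}\big(e^Z(E^2+I)\big).$$
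Add the same inequality for $(-Z,-E)$ and divide by $2n$. Finally, let $\Pi$ project onto the positive eigenspaces of $P(Z+E/T)-P(Z)$. □

### 4.2. Search direction and step size selection

We first show that Direction succeeds whenever a good direction exists.

**Lemma 4.7** *Let $a>0$, and suppose that some $\bar d$ satisfies*
$$g^T\bar d=-a,\qquad Q_y(\bar d)\le4a,\qquad \|D(\bar d)\|\le\rho.\tag{9}$$
*Then Direction$(y,c,a)$ does not fail.*

**Proof** At any stage of the procedure, put
$$\vartheta=1+\mathbf{Tr}(B),\qquad \mathcal E=\min\{\mathbf{Tr}(ME^2):\ E=D(d)/\rho,\ g^Td=-a\}.$$
The matrix $B$ only increases, so $\mathcal E$ never decreases. Both updates preserve $B\succeq P(Z)$. Testing with $\bar d$ shows that $\mathcal E\le\vartheta$ throughout.

*Accepted directions.* By Lemma 4.6 and $P(Z)\preceq B$, an acceptance increases $\vartheta$ by at most
$$\tfrac2T\big(\mathcal E+\mathbf{Tr}(B)\big)\le4\vartheta/T.$$

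*Rejected directions.* A rejection increases $\vartheta$ by $T^{-3}$. Let $E$ and $E'$ be the minimizers before and after it, and let $M$ be the old weight. Since $E$ minimizes a quadratic form on an affine set containing $E'$, the new minimum is
$$\mathcal E'=\mathcal E+\mathbf{Tr}\big(M(E'-E)^2\big)+T^{-3}\|E'v\|^2.$$
By Lemma 4.3 and the choice of $T$, the middle term is at least
$$\frac{\rho^2}{4a\Lambda}\|E'-E\|^2\ge T^{-3}\|(E'-E)v\|^2.$$
Consequently
$$\mathcal E'-\mathcal E\ge\tfrac12T^{-3}\|Ev\|^2\ge\frac1{2T}.$$

*Counting.* After $N$ rejections and at most $T$ acceptances, these estimates and $T\ge15$ give
$$\frac N{2T}\le\mathcal E\le\vartheta\le e^4\Big(2+\frac N{T^3}\Big)\le110+\frac N{4T}.$$
Hence $N\le440T$ and $\vartheta\le220$ at all times. In particular, $T$ directions are accepted within $441T$ systems.

Each accepted direction satisfies $Q_y(d)/(4a)\le\mathcal E\le220$. By convexity, $Q_y(\hat d)\le880a$. At the end, $D(\hat d)=\rho Z$ and
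$$e^{\|Z\|}\le2n\,\mathbf{Tr}\,P(Z)\le220\cdot2^p.$$
Since $p\ge2$, we get $\|Z\|\le4p$. Thus $\|D(\hat d)\|\le\frac12$. □

**Lemma 4.8** *If $e_c(y)\le1/32$, then Corrector$(y,c)$ returns a strictly feasible point with excess at most $\zeta^2$. It solves $O\big((\kappa+\kappa^{2/3}\Lambda^{1/3})p^3\big)$ Newton systems.*

**Proof** Whenever Direction returns $\hat d$, we have $\|\alpha D(\hat d)\|\le\rho$. By Corollary 4.2, the new point is strictly feasible and
$$f_c(y+\alpha\hat d)-f_c(y)\le-\alpha a+2640\,p\,\alpha^2a=-\frac{\alpha a}2.\tag{10}$$

We claim that $e_c(y)\le u$ throughout. By (10), it suffices to show that Direction cannot fail when $u/2\le e_c(y)\le u$. Put
$$\theta=\frac{\rho}{32\kappa},\qquad d'=\theta(y_c-y),\qquad a'=-g^Td'.$$
Lemma 4.5 gives $\|D(d')\|\le\rho$. Corollary 4.2 and convexity give
$$-a'+\tfrac14Q_y(d')\le f_c(y+d')-f_c(y)\le-\theta\,e_c(y)\le-\frac{\theta u}2=-a.$$
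Hence $a'\ge a$ and $Q_y(d')\le4a'$. The direction $\bar d=(a/a')d'$ satisfies (9), and Lemma 4.7 proves the claim.

By the claim and (10), each value of $u$ accounts for at most $1+2u/(\alpha a)=O(\kappa p^2)$ calls. Each call solves
$$O(T)=O\big(1+(pu\Lambda/\kappa)^{1/3}\big)$$
systems. There are $O(p)$ values of $u$, and they decrease geometrically. The total is $O(\kappa p^3+\kappa^{2/3}p^{7/3}\Lambda^{1/3})$. □

**Lemma 4.9** *If $e_{tb}(y)\le\zeta^2$, then the matrices in (7) satisfy $0.98W\preceq V\preceq1.02W$, and $X$ is strictly feasible for (1).*

**Proof** By (6), the optimality condition for $d^N$ reads $t\,b^Td=-\mathbf{Tr}(VD(d))$ for all $d$. This says that $\langle A_i,X\rangle=b_i$ for all $i$.

Put $\nu=Q_y(d^N)^{1/2}$, so that $g^Td^N=-\nu^2$. If $\nu=0$, then $V=W$. Otherwise, the direction $d=\zeta d^N/\nu$ has $\|D(d)\|\le\zeta/\sqrt\eta\le\rho$. By Corollary 4.2,
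$$-\zeta^2\le f_{tb}(y+d)-f_{tb}(y)\le-\zeta\nu+3p\zeta^2.$$
Thus $\nu\le4p\zeta=1/(25n)$, and
$$\|V-W\|\le\|W\|^{1/2}\,\|W^{1/2}D^N\|_F\le\sqrt6\,\nu\le\frac1{10n}\le\frac\eta{50}.$$
Since $W\succeq\eta I$, the bounds on $V$ follow. In particular, $X\succ0$. □

The last lemma justifies the step size $\delta$ for the path parameter.

**Lemma 4.10** *Let $t,t'>0$ satisfy $|t'-t|\le\delta\min\{t,t'\}$. Suppose that $\mathbf{Tr}(W)\le16r$ at $y_{sc}$ for every $s$ between $t$ and $t'$. If $e_{tc}(y)\le\zeta^2$, then $e_{t'c}(y)\le1/32$.*

**Proof** At $y_{sc}$, equation (6) and the Cauchy–Schwarz inequality give
$$|s\,c^Td|=|\mathbf{Tr}(WD)|\le4\sqrt{r\,Q_{y_{sc}}(d)}\qquad\text{for all }d.\tag{11}$$
Let $\phi(s)=\min f_{sc}$, and let $\mathcal H$ be the Hessian of $f_{sc}$ at $y_{sc}$. By the implicit function theorem,
$$\phi'(s)=-c^Ty_{sc},\qquad \phi''(s)=-c^T\mathcal H^{-1}c.$$
Lemma 4.1 gives $d^T\mathcal Hd\ge Q_{y_{sc}}(d)$. Hence (11) implies $|\phi''(s)|\le16r/s^2$.

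Next, $Q_{y_{tc}}(y-y_{tc})\le9\zeta^2$. Otherwise, some point $y_{tc}+d$ on the segment from $y_{tc}$ to $y$ would have $Q_{y_{tc}}(d)=9\zeta^2$, and so $\|D(d)\|\le3\zeta/\sqrt\eta\le\rho$. By Corollary 4.2, its excess would be at least $9\zeta^2/4>e_{tc}(y)$. This contradicts convexity.

Finally,
$$e_{t'c}(y)=e_{tc}(y)-(t'-t)\,c^T(y-y_{tc})+\big[\phi(t)+(t'-t)\phi'(t)-\phi(t')\big].$$
By (11), the second term is at most $12\delta\sqrt r\,\zeta=\zeta/2$. The bracket is at most $8r\delta^2=1/72$. Since $\zeta\le1/400$, the sum is less than $1/32$. □

### 4.3. Polynomial complexity

**Theorem 4.11** *Assume (A1)–(A3). The algorithm stops after $O(\sqrt r\,L)$ calls of Corrector and returns $(X,y,S)\in\mathcal F^0$ with $\langle X,S\rangle\le\varepsilon$. The main iterates, and the segments joining consecutive ones, lie in $\mathcal N_\infty^-(1/4)$. The total number of Newton systems is*
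$$O\Big(\big(\kappa^{2/3}n^{1/3}r^{1/6}+\kappa\sqrt r\big)\,L\log^3n\Big),\tag{12}$$
*and, with $\chi$ as in (3), it is also*
$$O\Big(\big(\kappa^{4/3}(\chi n)^{1/3}r^{1/6}+\kappa\sqrt r\big)\,L\log^3n\Big).\tag{13}$$

**Proof** We first show that every call of Corrector starts with excess at most $1/32$. By Lemma 4.8, it then ends with excess at most $\zeta^2$.

*The auxiliary path.* By (6), $y^0=y_{c^0}$. The function $s\mapsto(c^0)^Ty_{sc^0}$ has derivative $(c^0)^T\mathcal H^{-1}c^0\ge0$. Hence $(c^0)^T(y_{sc^0}-y^0)\le0$ for $0<s\le1$. Lemma 4.4 with $\tilde y=y^0$ gives $\mathbf{Tr}(W)\le16r$ at all these minimizers. Lemma 4.10 therefore applies throughout Step 1.

*The change of objective.* For dual feasible $y$ and $y'$, (A1) gives
$$|(c^0)^T(y-y')|=|\langle Y^0,S(y')-S(y)\rangle|\le\mathbf{Tr}(Y^0).$$
Thus the last linear term of Step 1 varies by at most $1/100$ on the feasible set. So does the first linear term of Step 3. The first call in Step 3 therefore starts with excess at most $\zeta^2+1/50<1/32$.

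*The main path.* Every value of $t$ in Step 3 is at most $17(1+\delta)r/\varepsilon\le18r/\varepsilon$. For $0<s\le18r/\varepsilon$ and dual feasible $y$, (A3) gives
$$s\,b^T(y-\bar y)\le\frac{18r}{\varepsilon}\cdot\frac{\varepsilon}{400}=0.045r.\tag{14}$$
Lemma 4.4 with $\tilde y=\bar y$ applies at $y_{sb}$. Hence Lemma 4.10 applies to all the remaining calls.

*The neighborhood and the gap.* By Lemma 4.9 and (14), Lemma 4.4 also applies at every main iterate. Therefore
$$X\succeq\frac{0.98\,\eta}{t}\,S^{-1},\qquad \langle X,S\rangle=\frac{\mathbf{Tr}(V)}t\le\frac{16.32\,r}t,\qquad \mu\le\frac{3.27\,\eta}t.$$
In particular, the final gap is at most $\varepsilon$.

Consider the segment between the iterates for $t$ and $(1+\delta)t$. Matrix inversion is operator convex, so $X\succeq\frac{0.98\eta}{(1+\delta)t}S^{-1}$ on the whole segment. The gap is affine on the feasible set, so $\mu\le3.27\eta/t$ there. Since $\delta\le1/24$, it follows that $\lambda_{\min}(XS)\ge\mu/4$.

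*The count.* We have $\mathbf{Tr}(Y^0)\le6n/\lambda_{\min}(S^0)$. The number of calls of Corrector is thus
$$O\Big(\frac1\delta\Big[\log\frac{600n}{\lambda_{\min}(S^0)}+\log\frac{1700rR}{\varepsilon}\Big]\Big)=O(\sqrt r\,L).$$
Multiply by the bound of Lemma 4.8. The two terms in the definition of $\Lambda$ give (12) and (13). □

If $\kappa$ is fixed and $\chi=O(r/n)$, then (13) is $O(\sqrt r\,L\log^3n)$. For orthonormal $A_i$, the best constant in (3) is $\max_{\|v\|=1}\sum_i(v^TA_iv)^2$. The condition $\chi=O(m/n^2)$ is then the upper restricted isometry inequality for rank-one matrices. It gives $\chi=O(r/n)$ when $m=O(nr)$.

Assumption (A1) can be enforced by appending one block.

**Corollary 4.12** *Drop (A1). Suppose that (A2) holds, that (2) has a regular optimal solution $y^*$, and that $S^0\preceq I$ and $S(y^*)\preceq I$. Let $R$ bound the variation of $b^Ty$ on $\{y:0\preceq S(y)\preceq2I\}$. Within the bound (12), one can compute a strictly dual feasible $y$ and a symmetric $X$ with*
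$$b^Ty\ge d^*-\varepsilon,\qquad \langle A_i,X\rangle=b_i\ \text{ for all }i,\qquad X\succeq-\varepsilon I,\qquad \langle C,X\rangle\le b^Ty+\varepsilon.$$

**Proof** Replace the slack by $\tilde S(y)=\frac12\mathbf{Diag}\big(S(y),\,2I-S(y)\big)$. The optimal value is unchanged, and (A1)–(A3) hold with parameters $2n$, $r$ and $2\kappa$. Apply Theorem 4.11 with $\chi=1$.

Let $X_1,X_2$ be the diagonal blocks of the primal output $\tilde X$, and put $X=\frac12(X_1-X_2)$. This matrix satisfies the equations of (1). The objective value of $\tilde X$ is $\langle C,X\rangle+\mathbf{Tr}(X_2)$, and it lies between $d^*$ and $b^Ty+\varepsilon$. Finally,
$$\tfrac12\mathbf{Tr}(X_2)\le\langle\tilde X,\tilde S(y^*)\rangle\le\varepsilon,$$
so $X\succeq-\varepsilon I$. □

For nuclear norm minimization, (A1) and (A2) hold automatically, and (A3) is a quantitative form of the usual dual certificate condition [7].

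**Corollary 4.13** *Consider minimizing the nuclear norm of $M\in\mathbb R^{n_1\times n_2}$ subject to linearly independent equations $\langle B_i,M\rangle=b_i$, and let $n=n_1+n_2$. Suppose that some optimal dual matrix $\sum_iy_iB_i$ has at most $r$ singular values above $1/2$. Then a feasible $\varepsilon$-optimal $M$ can be found with $O(n^{1/3}r^{1/6}L\log^3n)$ Newton systems.*

**Proof** With $Y=\sum_iy_iB_i$, the dual slack is
$$S(y)=\frac12\begin{pmatrix}I&-Y\\-Y^T&I\end{pmatrix}.$$
Its eigenvalues are $(1\pm\sigma_j(Y))/2$ and possibly $1/2$. Hence (A1)–(A3) hold with $y^0=0$ and $\kappa=4$. The off-diagonal block of the output $X$ is feasible, and its nuclear norm is at most $\frac12\mathbf{Tr}(X)\le d^*+\varepsilon$. □

At a fixed relative accuracy, no assumption on the optimal solutions is needed.

**Corollary 4.14** *Assume only (A1) and $S^0\succeq\sigma I$ with $\sigma>0$. Then the conclusions of Theorem 4.11 hold with $r=1$ and $\kappa=400R/(\sigma\varepsilon)$. For fixed $\sigma$ and $\varepsilon/R$, the algorithm solves $O(n^{1/3}\log^4n)$ Newton systems.*

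**Proof** Let $y^*$ be optimal, $\theta=\varepsilon/(400R)$ and $\bar y=(1-\theta)y^*+\theta y^0$. Both $S^0$ and $S(\bar y)$ are at least $\kappa^{-1}I$, and $b^T\bar y\ge d^*-\varepsilon/400$. □

### 4.4. A lower bound for two-sided neighborhoods

Small neighborhoods and two-sided infinity-norm neighborhoods imply $\lambda_{\max}(XS)\le\Gamma\mu$ for a constant $\Gamma$. We show that this inequality alone can force $\Omega(\sqrt n)$ straight steps, whichever directions are used.

Let $k\ge3$ and $n=5k$. Split the indices into sets $J_1,J_2$ of sizes $k$ and $4k$, and let $u_1,u_2$ be their indicator vectors scaled to unit length. Put
$$C=u_1u_2^T+u_2u_1^T,\qquad A_i=e_ie_i^T,\qquad b_i=1\quad(i=1,\dots,n).\tag{15}$$
Up to an affine change of the objective, this is the max-cut relaxation of the complete bipartite graph $K_{k,4k}$. Write $z=-y$, so that $S=C+\mathbf{Diag}(z)$.

The optimal value is $-4k$. It is attained by the cut $(J_1,J_2)$ and by the vector $z$ equal to $2$ on $J_1$ and $\frac12$ on $J_2$. The optimal slack has a simple eigenvalue $0$, and its other eigenvalues are $\frac12$, $2$ and $\frac52$.

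Define $\mu_0>0$ by $10\mu_0^2=1+1/(4k)$. Let $z^0$ equal $5\mu_0$ on $J_1$ and $2\mu_0$ on $J_2$. The diagonal entries of $(S^0)^{-1}$ on $J_1$ and $J_2$ are, respectively,
$$\frac1{5\mu_0}\Big(1+\frac1{k(10\mu_0^2-1)}\Big)=\frac1{\mu_0},\qquad \frac1{2\mu_0}\Big(1+\frac1{4k(10\mu_0^2-1)}\Big)=\frac1{\mu_0}.$$
Thus $X^0=\mu_0(S^0)^{-1}$ gives a point on the central path. Here $5\mu_0<1.65$, so the initial gap $5k\mu_0$ is less than $2k$.

The eigenvalues of $S^0$ are $5\mu_0$, $2\mu_0$, and two numbers with sum $7\mu_0$ and product $1/(4k)$. After the slacks are divided by $5/2$, Corollary 4.12 applies with $r=1$ and $\kappa=5$. From this starting point, it reaches any inverse-polynomial accuracy with $O(n^{1/3}\log^4n)$ Newton systems.

**Theorem 4.15** *For problem (15), consider a polygonal path in $\mathcal F^0$ that starts at $(X^0,y^0,S^0)$. Suppose that along the path the duality gap is nonincreasing and $\lambda_{\max}(XS)\le\Gamma\mu$. If the path reduces the gap by a factor of $200$, then it has at least $\frac1{25}\sqrt{n/\Gamma}$ segments.*

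**Proof** Since $S\succ0$, the vector $z$ is positive. Let $\xi_1,\xi_2$ be the harmonic means of its entries on $J_1,J_2$. The nonzero eigenvalues of $\mathbf{Diag}(z)^{-1/2}\,C\,\mathbf{Diag}(z)^{-1/2}$ are $\pm(\xi_1\xi_2)^{-1/2}$. Hence $\xi_1\xi_2>1$, and $S^{-1/2}CS^{-1/2}$ has exactly one negative eigenvalue, namely $-1/(\sqrt{\xi_1\xi_2}-1)$.

Along the path the gap is at most $2k$, so $\mu\le2/5$ and $\langle C,X\rangle\le-2k$. From $0\preceq S^{1/2}XS^{1/2}\preceq\Gamma\mu I$ we obtain
$$2k\le-\langle C,X\rangle\le\frac{\Gamma\mu}{\sqrt{\xi_1\xi_2}-1}.$$
Thus every point of the path satisfies
$$\sqrt{\xi_1\xi_2}\le1+\Gamma/n.\tag{16}$$

Suppose that $\xi_1$ takes the values $x$ and $x'$ at the two ends of a segment, and put $\ell=\log(x'/x)$. Harmonic means are concave, and $\xi_2>1/\xi_1$ at both ends. At the midpoint, therefore,
$$\sqrt{\xi_1\xi_2}\ge\sqrt{\frac{x+x'}2\cdot\frac{1/x+1/x'}2}=\cosh\frac\ell2\ge1+\frac{\ell^2}8.$$
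By (16), each segment changes $\log\xi_1$ by at most $\sqrt{8\Gamma/n}$.

At the start, $\xi_1=5\mu_0<1.65$. At the end, the gap is at most $k/100$, so $\sum_iz_i\le4.01k$. The harmonic mean is at most the arithmetic mean, whence
$$\xi_1+4/\xi_1\le\xi_1+4\xi_2\le4.01.$$
This forces $\xi_1>1.86$. The number of segments is therefore at least
$$\log\frac{1.86}{1.65}\,\sqrt{\frac{n}{8\Gamma}}>\frac1{25}\sqrt{\frac n\Gamma}.\qquad\square$$

## 5. Concluding remarks

For SDO problems with bounded dual slacks and a fixed spectral gap at the start and at the optimum, we proved that $n^{1/3}r^{1/6}$ Newton systems suffice, up to logarithmic factors. For incoherent constraints, $\sqrt r$ systems suffice. The method lets a few eigenvalues of $XS$ exceed the average by a factor of order $n/r$, which the Ai–Zhang neighborhood permits. On a simple max-cut instance, forbidding this forces $\Omega(\sqrt n)$ straight steps.

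The results do not improve the bound for general SDO problems. The parameters $r$, $\kappa$ and $\chi$ are inputs, and the constants were chosen for short proofs, not for practical use. The lower bound does not cover curved arcs or methods that leave the neighborhood between iterates. We do not know whether the exponent $1/3$ is optimal, or whether an exponent below $1/2$ holds for solutions of arbitrary rank when $X^*+S^*$ is well conditioned.
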